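\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{plain}
  \newtheorem{theorem}{Theorem}
  \newtheorem{proposition}[theorem]{Proposition}
  \newtheorem{lemma}[theorem]{Lemma}
  \newtheorem{corollary}[theorem]{Corollary}
  \newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
  \newtheorem{definition}[theorem]{Definition}
  \newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Repeated observations of a low rank matrix]{Low rank matrices under concentrated noise: Optimal dimension-free bounds from repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bound of O'Rourke, Vu and Wang controls the first singular vector of a rank $r$ matrix under any random perturbation whose bilinear forms are concentrated, however dependent its entries. For sub-Gaussian concentration and noise of norm at most $\nu$, the bound has order $\sqrt r/\delta+\nu/\sigma+\nu^2/(\sigma\delta)$, where $\sigma$ is the largest singular value and $\delta$ is the gap below it.

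We ask what becomes of the last term when the matrix is observed $N$ times, with independent noise of unknown distribution, and any estimator may be used. We show that it can be replaced by $\nu^{2^N}/(\sigma^{2^N-1}\delta)$, so that each new observation doubles the exponent. If $r>2^N$ and $\sqrt r\le\nu\le\sigma$, the result is optimal among bounds that are uniform in the dimensions, up to constants depending on $N$. We also find the optimal bound for the largest singular value in this range. If $r<2^{N-2}$, the last term can be removed altogether.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a nonzero real $m\times n$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots\ge0$ and first right-singular vector $v_1$, and put $\delta_1:=\sigma_1-\sigma_2$. Many procedures in data analysis, principal component analysis among them, begin by computing $\sigma_1$ and $v_1$. They usually have to work from measurements of $A$ that contain noise. This paper is about how accurately that can be done when very little is known about the noise.

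\subsection{A single observation}
Suppose we see $A+E$, and let $\sigma_1'$ and $v_1'$ be its first singular value and vector. We write $\|\cdot\|$ for the spectral norm and measure angles in $[0,\pi/2]$. The theorems of Weyl and of Davis, Kahan and Wedin \cite{DK,W} give, for every $E$,
\begin{equation}\label{eq:classical}
 |\sigma_1'-\sigma_1|\le\|E\|,\qquad \sin\angle(v_1,v_1')\le 2\frac{\|E\|}{\delta_1};
\end{equation}
see \cite{OVW} for this form. O'Rourke, Vu and Wang \cite{OVW} showed that much more is true when $A$ has low rank and $E$ is random. They need only the following property.

\begin{definition}[\cite{OVW}]
A random matrix $E$ is \emph{$(C_1,c_1,\gamma)$-concentrated} if
$$\Prob(|x^\T Ey|>t)\le C_1\exp(-c_1t^\gamma)$$
whenever $x,y$ are fixed unit vectors and $t>0$.
\end{definition}

\begin{theorem}[\cite{OVW}]
Let $A$ have rank $r$, let $E$ be $(C_1,c_1,\gamma)$-concentrated, and let $t>0$. Outside an event of probability at most $54C_1e^{-c_1(\delta_1/8)^\gamma}+2C_19^{2r}e^{-c_1r(t/4)^\gamma}$,
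\begin{equation}\label{eq:OVW}
 \sin\angle(v_1,v_1')\le4\sqrt2\left(\frac{tr^{1/\gamma}}{\delta_1}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta_1}\right).
\end{equation}
\end{theorem}

The first two terms are present even when $E$ has iid Gaussian entries. The third is not \cite{OVW2}. It accounts for a bias: the matrix $E^\T E$ does not average out, and it may favor some singular directions of $A$ over others. The bound of \cite{OVW} for $\sigma_1'-\sigma_1$ contains a corresponding term of order $\|E\|^2/\sigma_1$.

\subsection{Repeated observations}
A common way to deal with noise that one cannot model is to repeat the experiment. Suppose, then, that we see
$$Y_i=A+E_i,\qquad i=1,\dots,N,$$
where $E_1,\dots,E_N$ are independent and concentrated, have norm at most $\nu$, and are otherwise unknown.

\begin{question}\label{q1}
What does the third term in \eqref{eq:OVW} become if we make the best possible use of $N$ observations?
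\end{question}

\begin{question}\label{q2}
How many observations does it take to remove this term?
\end{question}

Applying \eqref{eq:OVW} to the average of the $Y_i$ changes only the constants, since the averaged noise may still have norm of order $\nu/\sqrt N$. A better idea is to multiply the observations, because a product of independent factors is unbiased. This suggests that the exponent in
$$\frac{\nu^2}{\sigma_1\delta_1}=\frac{\sigma_1}{\delta_1}\left(\frac{\nu}{\sigma_1}\right)^2$$
should grow linearly with $N$. In fact it grows exponentially. Our answer to Question \ref{q1} is that the third term becomes
$$\frac{\sigma_1}{\delta_1}\left(\frac{\nu}{\sigma_1}\right)^{2^N}.$$
For $\gamma=2$ and $r>2^N$, no estimator does better uniformly in the dimensions. In the same setting, the answer to Question \ref{q2} is $\log_2r+O(1)$.

As an example, take $\gamma=2$, rank at most $9$, and $\sigma_1\ge\nu^{8/7}$. The best accuracy that can be guaranteed for $\sigma_1$ is of order $\nu^{6/7}$ with one observation, $\nu^{4/7}$ with two, and $1$ with three.

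\subsection{Preliminaries: The best possible error}
To make statements of optimality we have to fix a class of noise matrices. We use the concentration constants of a matrix with iid random signs.

\begin{definition}
A random matrix $E$ is \emph{$\nu$-admissible} if it has mean zero, is $(2,\frac12,2)$-concentrated, and satisfies $\|E\|\le\nu$ almost surely.
\end{definition}

An \emph{estimator} is a measurable function of $Y_1,\dots,Y_N$. Let $\mathcal V_N(r,\nu,\sigma,\delta)$ be the infimum of the numbers $\eps$ with the following property. For all $m,n$ there is an estimator $\hat v$ such that
$$\Prob\big(\sin\angle(\hat v,v_1)\le\eps\big)\ge0.9$$
for every $m\times n$ matrix $A$ with rank at most $r$, $\sigma_1\ge\sigma$ and $\delta_1\ge\delta$, and for all iid $\nu$-admissible $E_1,\dots,E_N$. Define $\mathcal S_N(r,\nu,\sigma)$ in the same way for the error $|\hat\sigma-\sigma_1|$, with no condition on the gap. Like \eqref{eq:OVW}, these quantities do not involve $m$ or $n$.

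Throughout, $C$ and $c$ denote positive constants that depend only on $N$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $O(b)$ for a number, vector or matrix of norm at most $Cb$. We also set $[N]:=\{1,\dots,N\}$ and
$$L:=2^N.$$

\section{Main results}

Our first theorem determines both errors.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $r>2^N$, $\sqrt r\le\nu\le\sigma$ and $0<\delta\le\sigma$. Then
\begin{align*}
 \mathcal V_N(r,\nu,\sigma,\delta)&\asymp\min\left\{1,\ \frac{\sqrt r}{\delta}+\frac{\nu}{\sigma}+\frac{\sigma}{\delta}\left(\frac\nu\sigma\right)^{2^N}\right\},\\
 \mathcal S_N(r,\nu,\sigma)&\asymp\sqrt r+\sigma\left(\frac\nu\sigma\right)^{2^N}.
\end{align*}
\end{theorem}

The upper bounds hold for every $\gamma$ and every rank. They do not require the $E_i$ to be centered or identically distributed.

\begin{theorem}\label{thm:upper}
Let $A$ have rank at most $r$, and let $E_1,\dots,E_N$ be independent and $(C_1,c_1,\gamma)$-concentrated. Fix $\nu,t>0$. There are estimators $\hat\sigma,\hat v$, which use only the data and the two numbers $\nu$ and $tr^{1/\gamma}$, such that
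\begin{align}
 |\hat\sigma-\sigma_1|&\le C\left(tr^{1/\gamma}+\frac{\nu^L}{\sigma_1^{L-1}}\right),\label{eq:upval}\\
 \sin\angle(\hat v,v_1)&\le C\left(\frac{tr^{1/\gamma}}{\delta_1}+\frac{\nu}{\sigma_1}+\frac{\nu^L}{\sigma_1^{L-1}\delta_1}\right)\label{eq:upvec}
\end{align}
with probability at least
\begin{equation}\label{eq:prob}
 1-\sum_{i=1}^N\Prob(\|E_i\|>\nu)-CC_19^{4r}\exp\left(-c_1r\frac{t^\gamma}{4^\gamma}\right).
\end{equation}
\end{theorem}

There is no assumption on the smaller singular values of $A$ or on the shape of its singular vectors. The estimators are explicit. For $N\ge3$ they require the singular value decomposition of $Y_1$, fewer than $L$ multiplications by data matrices, and one small generalized eigenvalue problem. For $N=1$ the theorem is essentially the result of \cite{OVW}.

From the third observation on, the last terms in \eqref{eq:upval} and \eqref{eq:upvec} are caused entirely by the singular values of $A$ that lie at or below the noise level. If there are few of these, the terms can be dropped.

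\begin{theorem}\label{thm:exact}
In the setting of Theorem \ref{thm:upper}, let $N\ge3$. Assume that $\sigma_1\ge C\nu$ for a sufficiently large $C$, and that $A$ has at most $2^{N-2}-2$ singular values in $(0,6\nu]$. Then there are estimators, using the same inputs, such that
$$|\hat\sigma-\sigma_1|\le Ctr^{1/\gamma},\qquad \sin\angle(\hat v,v_1)\le C\left(\frac{tr^{1/\gamma}}{\delta_1}+\frac\nu{\sigma_1}\right)$$
with probability at least \eqref{eq:prob}.
\end{theorem}

In particular, if all nonzero singular values of $A$ exceed $C\nu$, then three observations remove the bias, whatever the rank and the condition number.

The main part of the lower bound is the next statement.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $1\le\nu\le\sigma$ and $0<\delta\le\sigma$. There is a dimension $n\le C\nu^{2N^2}$ with the following property. For every estimator $\hat v$ one can find a symmetric $n\times n$ matrix $A$ with rank at most $L+1$, $\sigma_1\ge\sigma$ and $\delta_1\ge\delta$, and iid symmetric $\nu$-admissible matrices $E_1,\dots,E_N$, such that
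$$\sin\angle(\hat v,v_1)\ge c\min\left\{1,\ \frac\nu\sigma+\frac{\nu^L}{\sigma^{L-1}\delta}\right\}$$
with probability at least $1/4$. The same is true, without the gap condition, for every estimator $\hat\sigma$ and the inequality $|\hat\sigma-\sigma_1|\ge c\nu^L/\sigma^{L-1}$.
\end{theorem}

Whether the third term of \eqref{eq:OVW} is needed was left undecided in \cite{OVW}. The case $N=1$ shows that for concentrated noise it is needed by every estimator, and not only by $v_1'$.

\begin{remark}
The lower bound uses the fact that the law of the noise is unknown. It also uses the freedom to choose the dimension. For $N=1$ the example has $n=O(\nu^2)$, as for iid entries. For $N\ge2$ the dimension is a larger power of $\nu$, and we do not claim that $2^N$ remains the optimal exponent under the constraint $n=O(\nu^2)$. We have not tried to optimize the dependence of the constants on $N$.
\end{remark}

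\subsection{Related results}
The bound \eqref{eq:OVW} grew out of work of Vu \cite{V}. For iid Gaussian entries, O'Rourke, Vu and Wang \cite{OVW2} removed its third term at the cost of factors polynomial in $r$ and logarithmic in the dimensions; see also Wang \cite{KW}. For independent entries with unequal variances, Liu, Wang and Wang \cite{LWW} showed that the eigenvectors of $A+E$ are biased, and described the bias in terms of the variance profile.

The work closest to ours concerns asymmetrization. Chen, Cheng and Fan \cite{CCF} observed that arranging independent measurements in a non-symmetric matrix reduces the bias of its leading eigenvalue. Cheng, Wei and Chen \cite{CWC} used this to estimate eigenvectors with small gaps. Up to factors involving logarithms, the rank, the incoherence and the condition number, their bound has no third term. They also proved Gaussian lower bounds of the type in Lemma \ref{lem:gauss} below. Bao, Cheong, Lee and Li \cite{BCLL} found the location and fluctuations of the outliers of $Y_1Y_2^\T$. Our estimator for $N=2$ is a variant of these methods.

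In these three papers the noise has independent entries, up to a deformation of finite rank in \cite{BCLL}. Theorem \ref{thm:lower} shows that concentration alone leads to a different answer. Two observations no longer remove the bias, and no fixed number of observations removes it for all ranks.

Products of independent samples are a standard tool for estimating spectral moments; see Kong and Valiant \cite{KV}. Drawing a fresh sample at each step of the power method is also standard \cite{HP}. We reuse samples instead, in the order given by the ruler sequence. This sequence is familiar from Zimin words \cite{Z} and from centered colorings of paths \cite{NO}. The cancellation at the first level of our lower bound is known in physics as an Aharonov--Bohm cage \cite{VMD}. We are not aware of an earlier upper or lower bound for this problem with the exponent $2^N$.

\section{Overview and outline}

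Assume in this section that all matrices are symmetric, and let $P$ be the projection onto the range of $A$. The product $Y_1Y_2Y_1$ uses $Y_1$ twice, and yet $PY_1Y_2Y_1P$ is close to $A^3$. The reason is that $Y_1P$ has low rank and is independent of $E_2$, so concentration lets us replace $Y_2$ by $A=PAP$. This separates the two copies of $Y_1$:
$$PY_1Y_2Y_1P\approx(PY_1P)A(PY_1P)\approx A^3.$$
The same argument applies to the words $1213121$, $121312141213121$, and so on. Thus $N$ observations imitate about $2^N$ multiplications by $A$. We do not know $P$, so we start from the outlying eigenvectors of $Y_1$ and apply a regularized Rayleigh--Ritz procedure to the resulting Krylov space.

For the lower bound, first let $N=1$. Let $J$ be the adjacency matrix of a path on orthonormal vectors $y_0,y_1,y_2$, and let $g$ be a random unit vector orthogonal to them. Put $E=\beta(y_0-y_2)g^\T+\beta g(y_0-y_2)^\T$. In high dimension $E$ is concentrated. The reflection that fixes $y_0$, negates $y_2$ and exchanges $y_1$ with $g$ commutes with $\beta J+E$. Now form $A$ by adding large weights at $y_0$ and $y_2$ to $\beta J$. The reflection still preserves $A+E$, but it moves the first eigenvector of $A$, which reaches $y_2$ through the path. After a random rotation, no estimator can tell this eigenvector from its mirror image. Our main construction does the same for $N$ iid observations at once, with a path of length $2^N$.

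Section \ref{sec:prelim} contains the tools for the upper bounds, which are proved in Section \ref{sec:upper}. In Section \ref{sec:noise} we construct the noise, and in Section \ref{sec:lower} we deduce Theorems \ref{thm:lower} and \ref{thm:main}. Section \ref{sec:app} returns to Question \ref{q2}.

\section{Preliminary tools}\label{sec:prelim}

We work under the assumptions of Theorem \ref{thm:upper} and put $\theta:=tr^{1/\gamma}$. For an $m\times n$ matrix $X$ let
$$\tilde X:=\begin{bmatrix}0&X\\X^\T&0\end{bmatrix}.$$
The nonzero eigenvalues of $\tilde A$ are the nonzero numbers $\pm\sigma_j$. There is a unit eigenvector $u$ for $\sigma_1$ whose last $n$ coordinates form $v_1/\sqrt2$. Let $P$ be the orthogonal projection onto $\ran\tilde A$, a space of dimension at most $2r$.

Let the columns of $\hat U$ be an orthonormal eigenbasis for the eigenvalues of $\tilde Y_1$ outside $[-2\nu,2\nu]$. If $\|E_1\|\le\nu$, then $\hat U$ has at most $2r$ columns, by Weyl's inequality.

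For a word $w=i_1\cdots i_k$ in the alphabet $[N]$, write $\tilde Y_w:=\tilde Y_{i_1}\cdots\tilde Y_{i_k}$. The empty word gives the identity. Let $\mathcal X_i$ consist of the matrices $\tilde Y_wP$ and, if $i\ne1$, also the matrices $\tilde Y_w\hat U$, where $w$ runs over the words of length at most $L$ that avoid the letter $i$. All members of $\mathcal X_i$ are functions of $(E_j)_{j\ne i}$.

\begin{lemma}\label{lem:event}
With probability at least \eqref{eq:prob}, for all $i\in[N]$ and $X,X'\in\mathcal X_i$,
\begin{equation}\label{eq:event}
 \|E_i\|\le\nu\qquad\text{and}\qquad\|X^\T\tilde E_iX'\|\le\theta\|X\|\|X'\|.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i,X,X'$ and condition on $(E_j)_{j\ne i}$. We may assume that these matrices have norm at most $\nu$, so that $X$ and $X'$ have rank at most $2r$. Choose $1/4$-nets of size at most $9^{2r}$ in the unit spheres of $\ran X$ and $\ran X'$. The supremum of $|x^\T\tilde E_ix'|$ over the spheres is at most twice its maximum over the nets. Each $x^\T\tilde E_ix'$ is a sum of two bilinear forms of $E_i$ in vectors of norm at most one. It therefore exceeds $\theta/2$ in absolute value with probability at most $2C_1\exp(-c_1(\theta/4)^\gamma)$. Take a union bound over the nets and over the $O(1)$ choices of $i,X,X'$.
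\end{proof}

From now until the end of Section \ref{sec:upper} we assume \eqref{eq:event}, and all arguments are deterministic. If one of our estimators is undefined outside this event, it may be given any value there.

Let $s:=\|Y_1\|$, and let $C_0=C_0(N)$ be a large constant, which is chosen last. If $\theta\ge\nu$ or $s\le C_0\nu$, we return the first singular value and vector of $Y_1$. When $\theta\ge\nu$, both theorems follow from \eqref{eq:classical}. When $s\le C_0\nu$, we have $\sigma_1\le(C_0+1)\nu$. This case is excluded in Theorem \ref{thm:exact}. In Theorem \ref{thm:upper} it makes \eqref{eq:upvec} trivial, and \eqref{eq:upval} follows from \eqref{eq:classical}.

In the remaining case we normalize by setting
$$B:=\frac{\tilde A}s,\quad Z_i:=\frac{\tilde Y_i}s,\quad F_i:=\frac{\tilde E_i}s,\quad \eta:=\frac\nu s,\quad\zeta:=\frac\theta s,\quad\lambda:=\frac{\sigma_1}s,\quad d:=\frac{\delta_1}s.$$
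Then $\zeta<\eta<1/C_0$, $\|F_i\|\le\eta$ and $|\lambda-1|\le\eta$. Put $\tau:=\zeta+\eta^L$ for Theorem \ref{thm:upper}, and $\tau:=\zeta$ for Theorem \ref{thm:exact}. In both cases $\tau\le2\eta$, and it suffices to find estimators with
\begin{equation}\label{eq:goal}
 \hat\sigma/s=\lambda+O(\tau),\qquad\sin\angle(\hat v,v_1)=O(\tau/d+\eta).
\end{equation}
The constants in the proof of \eqref{eq:goal} will not depend on $C_0$.

Call a word \emph{centered} if, in each nonempty block of consecutive letters, some letter occurs exactly once. Define $Z_w$ in the same way as $\tilde Y_w$.

\begin{lemma}\label{lem:words}
Let $w$ be a word of length $k\le L$.
\begin{enumerate}[(i)]
\item If $w$ is centered, then $PZ_wP=B^kP+O(\zeta)$.
\item If the word $w1$ is centered, then $PZ_w\hat U=B^kP\hat U+O(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. Let $X=P$ in (i) and $X=\hat U$ in (ii). Write $w=w'iw''$, where $i$ occurs only once in $w$. In (ii) we can take $i\ne1$. Indeed, if $w$ contains the letter $1$, we take a letter occurring once in $w1$, and otherwise we take a letter occurring once in $w$. By \eqref{eq:event}, $PZ_{w'}F_iZ_{w''}X=O(\zeta)$. Since $B=PBP$,
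$$PZ_wX=(PZ_{w'}P)\,B\,(PZ_{w''}X)+O(\zeta).$$
The induction hypothesis applies to both factors in parentheses.
\end{proof}

The word $11$ is not centered, but expanding $(B+F_1)^2$ and using $PF_1P=O(\zeta)$ gives
\begin{equation}\label{eq:square}
 PZ_1^2P=B^2+O(\zeta+\eta^2).
\end{equation}

Let $P_{\mathrm s}$ be the spectral projection of $B$ for the eigenvalues outside $[-6\eta,6\eta]$, and let $P_{\mathrm w}:=P-P_{\mathrm s}$. These separate the strong part of the signal from the weak part. Let $\mathcal T\subset\ran P_{\mathrm s}$ be the span of the eigenvectors of $B$ with eigenvalue at least $1/2$.

\begin{lemma}\label{lem:pilot}
For each $v\in\mathcal T$ there is $x\in\ran\hat U$ such that
$$\|x\|\le C\|v\|,\qquad P_{\mathrm s}x=v,\qquad\|P_{\mathrm w}x\|\le C(\zeta+\eta^2)\|v\|.$$
\end{lemma}

\begin{proof}
Let $\hat P:=\hat U\hat U^\T$. By definition $\|(I-\hat P)Z_1\|\le2\eta$, so $\|(I-\hat P)B\|\le3\eta$ and $\|(I-\hat P)P_{\mathrm s}\|\le1/2$. Hence $P_{\mathrm s}\hat PP_{\mathrm s}\succeq\frac34P_{\mathrm s}$. It follows that every $y\in\ran P_{\mathrm s}$ equals $P_{\mathrm s}x'$ for some $x'\in\ran\hat U$ with $\|x'\|\le\frac43\|y\|$.

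Assume $\|v\|=1$, and write $v=B^2v'$ with $v'\in\mathcal T$ and $\|v'\|\le4$. The vector $x_0:=\hat PZ_1^2v'$ differs from $Z_1^2v'$ by $O(\eta^2)$. By \eqref{eq:square}, $Px_0=v+O(\zeta+\eta^2)$. Take $x:=x_0+x'$, where $x'$ corresponds to $y=v-P_{\mathrm s}x_0$.
\end{proof}

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:exact}}\label{sec:upper}

We now define the estimators and prove \eqref{eq:goal}. Below, $C_2$ is a sufficiently large constant depending on $N$.

\subsection{One or two observations}
Let $N\le2$, and put $S:=Y_1^\T Y_N/s^2$. This is the lower diagonal block of $Z_1Z_N$. Let $\hat z$ be the largest real number for which some unit vector $\hat v$ satisfies
$$\|(S-\hat z)\hat v\|\le C_2\tau.$$
We return $\hat v$ and $\hat\sigma:=s\sqrt{\hat z}$.

Split $\R^n$ into the row space of $A$ and its orthogonal complement. Let $S_{jk}$ be the corresponding blocks of $S$, and let $\Gamma$ be the restriction of $A^\T A/s^2$ to the row space. Clearly $S_{12},S_{21}=O(\eta)$ and $S_{22}=O(\eta^2)$. We claim that
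\begin{equation}\label{eq:blocks}
 S_{11}=\Gamma+O(\tau),\qquad S_{12}S_{21}=O(\tau).
\end{equation}
For $N=1$ this follows from \eqref{eq:square} and $\eta^2\le\tau$. For $N=2$ the first estimate is Lemma \ref{lem:words} for the word $12$. To get the second, substitute $F_i=Z_i-B$ in $PF_1F_2F_1F_2P=O(\eta^4)$ and expand. Fifteen of the terms contain a factor $B=PBP$. Since every proper block of $1212$ is centered, each of them equals $\pm B^4+O(\zeta)$, and their signs add up to $-1$. Thus $PZ_{1212}P=B^4+O(\tau)$. The lower block of this identity reads $S_{11}^2+S_{12}S_{21}=\Gamma^2+O(\tau)$, which proves \eqref{eq:blocks}.

For $z\ge1/2$ we have $(z-S_{22})^{-1}=z^{-1}I+O(\eta^2)$. As $\eta^4\le\tau$,
$$\Gamma(z):=S_{11}+S_{12}(z-S_{22})^{-1}S_{21}=\Gamma+O(\tau).$$
The vector $(v_1,(\lambda^2-S_{22})^{-1}S_{21}v_1)$ has norm at least one, and $S-\lambda^2$ maps it to $((\Gamma(\lambda^2)-\lambda^2)v_1,0)=O(\tau)$. So if $C_2$ is large, $\hat z$ exists and $\hat z\ge\lambda^2$.

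Write $\hat v=(x_1,x_2)$. The second block row of $(S-\hat z)\hat v=O(\tau)$ gives
$$x_2=(\hat z-S_{22})^{-1}S_{21}x_1+O(\tau)=O(\eta),$$
so $\|x_1\|\ge1/2$. The first block row then gives $(\hat z-\Gamma(\hat z))x_1=O(\tau)$, and hence $(\hat z-\Gamma)x_1=O(\tau)$. All eigenvalues of $\hat z-\Gamma$ are at least $\hat z-\lambda^2\ge0$, so $\hat z=\lambda^2+O(\tau)$. On the orthogonal complement of $v_1$ they are at least $(\sigma_1^2-\sigma_2^2)/s^2\ge d/2$. The component of $x_1$ orthogonal to $v_1$ is therefore $O(\tau/d)$. This proves \eqref{eq:goal}.

\subsection{Three or more observations}
Let $N\ge3$ and $h:=2^{N-1}-2$, so that $2h+4=L$. Let $\rho_j$ be one plus the exponent of $2$ in $j$. This is the ruler sequence $1,2,1,3,1,2,1,4,\dots$. A larger term lies between any two equal terms, so the maximum of each block is attained only once. Hence the words $\rho_k\cdots\rho_2\rho_1$ are centered.

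Define
$$K_0:=\hat U,\qquad K_p:=Z_{\rho_{p+1}}K_{p-1}\quad(1\le p\le h),$$
and form the block rows $K:=[K_1,\dots,K_h]$ and $K':=[K_0,\dots,K_{h-1}]$. Since $h+1<2^{N-1}$, the letter $N$ has not been used. Put
$$H:=K^\T Z_NK,\qquad G:=\tfrac12\big(K'^{\,\T}Z_NK+K^\T Z_NK'\big)+C_2\tau I.$$
Let $a$ maximize $a^\T Ha$ subject to $a^\T Ga=1$, and let $\mu$ be the maximum. Let $\Pi$ be the spectral projection of $Z_1$ for $[3/4,\infty)$. We return $\hat\sigma:=s\mu$, and we let $\hat v$ be the vector of the last $n$ coordinates of $\Pi Ka$, normalized.

We compare $K$ with $\Phi:=[B\hat U,B^2\hat U,\dots,B^h\hat U]$. In norm we know only that $K=\Phi+O(\eta)$, but the quadratic forms are more accurate. By \eqref{eq:event} and Lemma \ref{lem:words}(ii), for $0\le p,p'\le h$,
$$K_p^\T Z_NK_{p'}=(PK_p)^\T B(PK_{p'})+O(\zeta)=\hat U^\T B^{p+p'+1}\hat U+O(\zeta).$$
Consequently, for large $C_2$,
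\begin{equation}\label{eq:pencil}
 G=\Phi^\T\Phi+D_0,\qquad\lambda G-H=\Phi^\T(\lambda-B)\Phi+D,\qquad\tau I\preceq D_0,D\preceq C\tau I.
\end{equation}

\begin{lemma}\label{lem:test}
For each unit vector $v\in\mathcal T$ there is a vector $a_v=O(1)$ such that $\Phi a_v=v+\xi_v$, where $\xi_v\perp\mathcal T$ and $\|\xi_v\|^2\le C\tau$.
\end{lemma}

\begin{proof}
For Theorem \ref{thm:upper} take $q(z):=z^h$. For Theorem \ref{thm:exact} take
$$q(z):=z\prod_{j:\,0<\sigma_j\le6\nu}\big(z^2-\sigma_j^2/s^2\big),$$
which has degree at most $2^{N-1}-3$. In both cases $q$ has degree at most $h$, bounded coefficients and no constant term, and $q\ge c$ on $[1/2,2]$.

Write $v=q(B)v'$ with $v'\in\mathcal T$, and let $x$ be the vector that Lemma \ref{lem:pilot} provides for $v'$. Then $q(B)x=\Phi a_v$ for some $a_v=O(1)$. Also $q(B)x=q(B)Px=v+\xi_v$, where $\xi_v:=q(B)P_{\mathrm w}x$ is orthogonal to $\mathcal T$. For the second polynomial $\xi_v=0$. For the first,
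$$\|\xi_v\|^2\le C\eta^{2h}(\zeta+\eta^2)^2\le C(\zeta+\eta^{2h+4})=C\tau.\qedhere$$
\end{proof}

Let $\kappa:=\lambda-\mu$. This is the minimum of $b^\T(\lambda G-H)b/b^\T Gb$ over $b\ne0$. It is nonnegative by \eqref{eq:pencil}, since $\lambda-B\succeq0$. For $b=a_u$ the denominator is at least one, and the numerator is $O(\tau)$ because $(\lambda-B)u=0$. Thus $0\le\kappa\le C\tau$, which is the first half of \eqref{eq:goal}.

Put $y:=\Phi a$ and decompose
$$y=\alpha u+y'+y'',\qquad y'\in\mathcal T\cap u^\perp,\quad y''\in\mathcal T^\perp.$$
We have $y^\T(\lambda-B)y+a^\T Da=\kappa$, and $\lambda-B\succeq1/4$ on $\mathcal T^\perp$. It follows that
$$a=O(1),\qquad\|y''\|^2=O(\tau),\qquad\|y\|^2=1-a^\T D_0a=1-O(\tau).$$
The same identity bounds $y'$ only by $O(\sqrt{\tau/d})$. To remove the square root we argue by duality, as in the Aubin--Nitsche lemma for finite elements. The maximizer satisfies $(\lambda G-H)a=\kappa Ga$. Multiplying by $a_v^\T$, for a unit vector $v\in\mathcal T$, gives
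$$(v+\xi_v)^\T(\lambda-B)y=\kappa\,a_v^\T Ga-a_v^\T Da=O(\tau).$$
Here $\xi_v^\T(\lambda-B)y=\xi_v^\T(\lambda-B)y''=O(\tau)$. Since $v$ is arbitrary, $(\lambda-B)y'=O(\tau)$, and so $y'=O(\tau/d)$. We may assume that $\tau/d$ is smaller than a suitable constant, as otherwise there is nothing to prove. Then $|\alpha|\ge1/2$.

Finally, $\Pi$ suppresses $y''$. The Davis--Kahan theorem \cite{DK} says that spectral projections of $Z_1$ and $B$ for two half-lines at distance $\Delta$ have a product of norm at most $\|Z_1-B\|/\Delta$. Hence $\Pi y''=O(\eta)$ and $\Pi u=u+O(\eta)$. Therefore
$$\Pi Ka=\Pi y+O(\eta)=\alpha u+O(\tau/d+\eta).$$
Taking the last $n$ coordinates gives the second half of \eqref{eq:goal}. This completes the proof of Theorems \ref{thm:upper} and \ref{thm:exact}. \qed

\section{Concentrated noise that cuts a path}\label{sec:noise}

The local notation of the last two sections is no longer in force. For orthonormal vectors $y_0,\dots,y_\ell$, the \emph{path operator} is
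$$J:=\sum_{j=1}^\ell\big(y_{j-1}y_j^\T+y_jy_{j-1}^\T\big).$$
It has norm at most $2$. A \emph{mirror} for the path is a symmetric orthogonal operator $R$ such that
$$Ry_0=y_0,\qquad Ry_\ell=-y_\ell,\qquad y_j^\T Ry_k=0\quad(0<j,k<\ell).$$
The aim of this section is the following result.

\begin{proposition}\label{prop:noise}
Let $N\ge1$ and $\nu\ge1$. There exist $n\le C\nu^{2N^2}$, a path $y_0,\dots,y_L$ in $\R^n$, a number $\beta\in[c\nu,\nu/4]$, and a symmetric $\nu$-admissible matrix $E$ with the following property. If $E_1,\dots,E_N$ are independent copies of $E$, then with probability at least $1/2$ there is a mirror that commutes with all of $\beta J+E_1,\dots,\beta J+E_N$.
\end{proposition}

We first solve a deterministic version of the problem, and then put in the randomness.

\subsection{Networks}
Fix $M\ge1$, and call the elements of $[M]$ \emph{colors}. A \emph{system} is a finite-dimensional Euclidean space with symmetric operators $X_1,\dots,X_M$ and commuting orthogonal projections $Q_1,\dots,Q_M$ such that
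$$Q_iX_j=X_jQ_i\qquad(i\ne j).$$
One may think of $X_i$ as an observation and of $Q_i$ as averaging over its noise. A \emph{network of length $\ell$} is a system containing a path $y_0,\dots,y_\ell$ such that
$$Q_iy_j=y_j\quad\text{and}\quad Q_iX_iQ_i=J\qquad\text{for all }i,j.$$
We call $y_0,y_\ell$ the \emph{terminals}, and their orthogonal complement the \emph{interior}.

Systems can be glued along orthonormal vectors that are fixed by all the $Q_i$. We identify these vectors, keep the remaining parts of the spaces mutually orthogonal, and let $Q_i$ act on each piece as before. The operators $X_i$ of the pieces are extended by zero and added. The result is again a system, and the operators $Q_iX_iQ_i$ add as well.

\begin{lemma}\label{lem:network}
For $0\le p\le M$ there is a network of length $2^p$ with commuting mirrors $R_S$, indexed by the $p$-element sets $S\subset[M]$, such that $R_S$ commutes with $X_j$ for all $j\in S$.
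\end{lemma}

\begin{proof}
For $p=0$ take $\R^2$ with $X_i=J$, $Q_i=I$ and $R_\emptyset=\operatorname{diag}(1,-1)$. Let $p\ge1$, and suppose the lemma holds for $p-1$. We will join two networks in series, and then add parallel branches that cancel the connection between the terminals without changing $Q_iX_iQ_i$.

\emph{Step 1: Two networks in series.} Take two copies of the network for $p-1$, numbered $0$ and $1$. Glue the last terminal of copy $0$ to the first terminal of copy $1$. This gives a network $\mathcal N$ of length $2^p$. Denote its first and last terminals by $y^0$ and $y^1$, and its interior by $W$. The compression of $X_j$ to the span of the terminals equals that of $J$, which is zero. So
\begin{equation}\label{eq:form}
 X_j=T_j+\sum_{e=0,1}\big(a_j^e(y^e)^\T+y^e(a_j^e)^\T\big),
\end{equation}
where $T_j$ is a symmetric operator on $W$ and $a_j^e\in W$.

For $|S|=p-1$, let $\Lambda_S^e$ be the projection onto the vectors in the interior of copy $e$ on which the mirror $R_S$ of that copy acts as $(-1)^e$. These projections have three properties.
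\begin{enumerate}[(a)]
\item They all commute, and $\Lambda_S^0\Lambda_{S'}^1=0$.
\item If $j\in S$, then $\Lambda_S^e$ commutes with $T_j$ and fixes $a_j^e$.
\item For every $j$, we have $\Lambda_S^{1-e}T_j\Lambda_S^e=0$ and $\Lambda_S^{1-e}a_j^e=0$.
\end{enumerate}
Property (a) is immediate. For (b), note that $\R y^e\oplus\ran\Lambda_S^e$ is an eigenspace of $R_S$ in copy $e$ and is orthogonal to the other copy. It is therefore invariant under $X_j$. Property (c) holds because $X_j$ maps $y^e$ and the interior of copy $e$ into copy $e$, which is orthogonal to the interior of the other copy.

\emph{Step 2: Imitating $\mathcal N$ with noise alone.} Let $\Theta\subset[M]$ have at most $p$ elements. We construct a system $\mathcal N_\Theta$ in which $Q_iX_iQ_i=0$ for all $i$.

Let $\Sigma=\Sigma^0\cup\Sigma^1$ consist of two copies of the cube $\{\pm1\}^M$, identified at the single point $o=(1,\dots,1)$. On $\R^\Sigma$, let $D_j$ be multiplication by the $j$-th coordinate. Let $\pi_i^e$ be the orthogonal projection onto the functions that are supported in $\Sigma^e$ and do not depend there on the $i$-th coordinate. Write $\mathbf 1^e$ for the indicator function of $\Sigma^e$. For fixed $e$ the projections $\pi_i^e$ commute with one another and fix $\mathbf 1^e$, and
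\begin{equation}\label{eq:cube}
 \pi_i^eD_j=D_j\pi_i^e\quad(j\ne i),\qquad\pi_i^eD_i\pi_i^e=0.
\end{equation}

The space of $\mathcal N_\Theta$ is $\R y^0\oplus(W\otimes\R^\Sigma)\oplus\R y^1$. For $j\notin\Theta$ put $X_j=0$ and $Q_j=I$. For $j\in\Theta$ define $X_j$ by \eqref{eq:form}, with $T_j$ and $a_j^e$ replaced by
$$T_j\otimes D_j\qquad\text{and}\qquad a_j^e\otimes D_j\mathbf 1^e.$$
For $i\in\Theta$ choose a $(p-1)$-element set $S(i)\supset\Theta\setminus\{i\}$. Let $Q_i$ fix the terminals and act on the interior as
$$\Lambda_{S(i)}^0\otimes\pi_i^0+\Lambda_{S(i)}^1\otimes\pi_i^1.$$
By (a), these are commuting orthogonal projections.

Let $i,j\in\Theta$ be distinct. Then $j\in S(i)$. By (b) and \eqref{eq:cube}, $Q_i$ commutes with $T_j\otimes D_j$. By (b), (c) and \eqref{eq:cube}, it fixes $a_j^e\otimes D_j\mathbf 1^e$. Thus $Q_i$ commutes with $X_j$.

Next consider $Q_i(T_i\otimes D_i)Q_i$. Its two diagonal terms vanish by \eqref{eq:cube}, and its two cross terms vanish by (c). Similarly $Q_i(a_i^e\otimes D_i\mathbf 1^e)=0$, by (c) and $\pi_i^eD_i\mathbf 1^e=0$. Hence $Q_iX_iQ_i=0$. Both requirements are trivial for colors outside $\Theta$. They also remain true if all the vectors $a_j^1\otimes D_j\mathbf 1^1$ are multiplied by $-1$.

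\emph{Step 3: Branches in parallel.} Let $\mathcal F$ be the family of $p$-element subsets of $[M]$. We take one branch for each subfamily $\mathcal I\subset\mathcal F$. For $\mathcal I=\emptyset$ the branch is $\mathcal N$. Otherwise it is $\mathcal N_\Theta$ with $\Theta=\bigcap_{S\in\mathcal I}S$, and with the vectors attached to $y^1$ multiplied by $(-1)^{|\mathcal I|}$. Glue all branches along $y^0$ and $y^1$. Only $\mathcal N$ contributes to $Q_iX_iQ_i$, so we obtain a network of length $2^p$ with the path of $\mathcal N$.

Split the interior of this network into three orthogonal parts. For $e=0,1$, \emph{side $e$} is the sum, over the branches $\mathcal I\ne\emptyset$, of the copies of $W$ at the points of $\Sigma^e\setminus\{o\}$. The \emph{core} is the sum of the copies of $W$ at $o$ and the interior of $\mathcal N$. The interior part of each $X_j$ preserves these three spaces, and $X_jy^e$ has no component in side $1-e$.

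The core contains one copy of $W$ for each $\mathcal I$, so we regard its elements as $W$-valued functions of $\mathcal I$. Let $\chi_j(\mathcal I)$ be $1$ if $j$ belongs to every set in $\mathcal I$, and $0$ otherwise. On the core, the interior part of $X_j$ acts as $\chi_j(\mathcal I)T_j$. The core components of $X_jy^0$ and $X_jy^1$ are
$$\chi_j(\mathcal I)\,a_j^0\qquad\text{and}\qquad(-1)^{|\mathcal I|}\chi_j(\mathcal I)\,a_j^1.$$

For $S\in\mathcal F$, let $R_S$ act as $(-1)^e$ on $y^e$ and on side $e$, and let it act on the core by the permutation $\mathcal I\mapsto\mathcal I\triangle\{S\}$. These operators are symmetric and orthogonal, and they commute. Each of them maps the interior of $\mathcal N$ into another branch, so it is a mirror. If $j\in S$, the permutation preserves $\chi_j$ and reverses $(-1)^{|\mathcal I|}$. Hence $R_S$ commutes with the interior part of $X_j$, and $R_SX_jy^e=(-1)^eX_jy^e$. It follows that $R_S$ commutes with $X_j$.
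\end{proof}

\subsection{From networks to random matrices}
We will use the standard estimate
\begin{equation}\label{eq:rad}
 \E\exp\big(bk\langle g,x\rangle^2\big)\le(1-2b)^{-1/2}\qquad(\|x\|\le1,\ 0\le b<1/2)
\end{equation}
for $g$ uniform on $\{\pm k^{-1/2}\}^k$. It holds because the even moments of $\sqrt k\langle g,x\rangle$ are at most those of a standard Gaussian variable.

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Apply Lemma \ref{lem:network} with $M=N^2$ and $p=N$, and let $\mathcal H$ be the space of the network. Put $\Xi_i:=X_i-J$ and $Q_i^\perp:=I-Q_i$. Since $Q_jJ=JQ_j=J$, we have $Q_i\Xi_iQ_i=0$, and $\Xi_i$ commutes with $Q_j$ for $j\ne i$. Set
$$\beta:=\frac{\nu}{4\max\{1,\|\Xi_1\|,\dots,\|\Xi_M\|\}},\qquad k:=\lceil9\nu^2\rceil.$$
We work in $\mathcal H\otimes(\R e_0\oplus\R^k)^{\otimes M}$, where $e_0$ is a unit vector. This space has dimension $n\le C\nu^{2M}$. The path in it is $y_j\otimes e_0^{\otimes M}$, and for the moment we write $\mathbf J$ for its path operator.

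For a color $i$ and $g\in\{\pm k^{-1/2}\}^k$, define
$$E(i,g):=\beta\left(Q_i\Xi_iQ_i^\perp\otimes e_0g^\T+Q_i^\perp\Xi_iQ_i\otimes ge_0^\T+Q_i^\perp\Xi_iQ_i^\perp\otimes\frac{kgg^\T-I_k}{k-1}\right).$$
Here the second factors act on the $i$-th copy of $\R e_0\oplus\R^k$, the identity acts on the other copies, and $I_k$ is the projection onto $\R^k$. Let $E:=E(i,g)$, with $i$ and $g$ independent and uniform.

\emph{Admissibility.} The matrix $E$ is symmetric and has norm at most $3\nu/4$. It has mean zero because $\E g=0$ and $\E\,kgg^\T=I_k$. It suffices to check concentration for fixed $i$. For a unit vector $x$, let $\phi_x$ be the norm of the vector obtained by contracting the $i$-th factor of $x$ with $g$. Then $\phi_x^2=\sum_\alpha\langle g,x_\alpha\rangle^2$ for vectors $x_\alpha\in\R^k$ with $\sum_\alpha\|x_\alpha\|^2\le1$. In particular $\phi_x\le1$. By convexity and \eqref{eq:rad}, $\E\exp(k\phi_x^2/4)\le\sqrt2$. For unit vectors $x,y$,
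$$|x^\T Ey|\le\frac\nu4\Big(\phi_y+\phi_x+2\phi_x\phi_y+\frac2k\Big)\le\frac\nu2(\phi_x+\phi_y)+\frac1{18}.$$
If $t\ge1$ and $|x^\T Ey|>t$, then $\phi_x$ or $\phi_y$ exceeds $2t/(3\nu)$. The probability of this is at most
$$2\sqrt2\exp\Big(-\frac{kt^2}{9\nu^2}\Big)\le2\sqrt2e^{-t^2}\le2e^{-t^2/2}.$$
For $t<1$ the required bound exceeds one. So $E$ is $\nu$-admissible.

\emph{The mirror.} With probability at least $1-\binom N2/M\ge1/2$, the $N$ copies of $E$ have distinct colors. Suppose they do, and let $S$ be the set of their colors. For $i\in S$ let $g_i$ be the vector drawn with color $i$. For $i\notin S$ let $g_i$ be any fixed unit vector of $\R^k$. Define
$$Vx:=\sum_{\Theta\subset[M]}\Big(\prod_{i\in\Theta}Q_i^\perp\prod_{i\notin\Theta}Q_i\Big)x\otimes g_1^\Theta\otimes\dots\otimes g_M^\Theta\qquad(x\in\mathcal H),$$
where $g_i^\Theta$ is $g_i$ for $i\in\Theta$ and $e_0$ otherwise. The products of projections are mutually orthogonal and sum to $I$, so $V$ is an isometry. Since $Vy_j=y_j\otimes e_0^{\otimes M}$, we have $\mathbf J=VJV^\T$.

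Let $i\in S$. On $\mathcal H$ tensored with the $i$-th factor, the identity $Q_i\Xi_iQ_i=0$ gives
$$E(i,g_i)\big(Q_ix\otimes e_0+Q_i^\perp x\otimes g_i\big)=\beta\big(Q_i\Xi_ix\otimes e_0+Q_i^\perp\Xi_ix\otimes g_i\big).$$
As $\Xi_i$ commutes with the other projections, $E(i,g_i)V=\beta V\Xi_i$. Thus
$$\big(\beta\mathbf J+E(i,g_i)\big)V=\beta VX_i\qquad(i\in S).$$
The operators $\beta\mathbf J+E(i,g_i)$ are symmetric, so they preserve $\ran V$ and its orthogonal complement. They therefore commute with the mirror $VR_SV^\T+(I-VV^\T)$.
\end{proof}

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:main}}\label{sec:lower}

Let $1\le\nu\le\sigma$ and $0<\delta\le\sigma$. Take the path, $\beta$ and $E$ from Proposition \ref{prop:noise}, and note that $\beta\le\sigma/4$. The first lemma measures how far a mirror moves the quantities that we wish to estimate.

\begin{lemma}\label{lem:path}
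\begin{enumerate}[(i)]
\item The matrix $A:=4\sigma y_0y_0^\T+(4\sigma-2\delta)y_Ly_L^\T+\beta J$ has $\sigma_1\ge\sigma$ and $\delta_1\ge\delta$. For every mirror $R$,
$$\sin\angle(v_1,Rv_1)\ge c\min\Big\{1,\ \frac\beta\sigma+\frac{\beta^L}{\sigma^{L-1}\delta}\Big\}.$$
\item Let $b_\pm:=(y_0\pm y_L)/\sqrt2$ and $A_\pm:=4\sigma b_\pm b_\pm^\T+\beta J$. The norms of $A_+$ and $A_-$ are at least $\sigma$, and they differ by at least $c\beta^L/\sigma^{L-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J^\circ$ be the path operator of $y_1,\dots,y_{L-1}$. For $z\ge\sigma$ put
$$f(z):=\beta^2y_1^\T(z-\beta J^\circ)^{-1}y_1,\qquad g(z):=\beta^2y_1^\T(z-\beta J^\circ)^{-1}y_{L-1}.$$
The Neumann series has nonnegative terms in the basis $(y_j)$, and the resolvent has norm at most $2/\sigma$. Hence
$$0\le f\le\sigma/8,\qquad-1\le f'\le0,\qquad\beta^L/z^{L-1}\le g(z)\le\sigma/8.$$
Eliminate the interior coordinates and use the symmetry of the path. A number $z\ge\sigma$ is an eigenvalue of $A$ exactly when it is an eigenvalue of
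$$\begin{bmatrix}4\sigma+f(z)&g(z)\\g(z)&4\sigma-2\delta+f(z)\end{bmatrix},$$
that is, when
$$z-f(z)=4\sigma-\delta\pm\sqrt{\delta^2+g(z)^2}.$$
For either sign the left side is the smaller one at $z=\sigma$ and the larger one for large $z$. So there are solutions $z_\pm>\sigma$. The function $z-f(z)$ has derivative in $[1,2]$, and its value at $z_+$ exceeds its value at $z_-$ by at least $2\delta$. Thus $z_+-z_-\ge\delta$. Since $A-\beta J$ is positive semidefinite of rank two, all other eigenvalues lie in $[-2\beta,2\beta]$. We conclude that $\sigma_1=z_+\in[\sigma,5\sigma]$ and $\sigma_2=z_-$.

Write $v_1=x_0y_0+x_Ly_L+x^\circ$, where $x_0>0$ and $x^\circ$ lies in the span of $y_1,\dots,y_{L-1}$. With $g=g(z_+)$, the eigenvalue equation gives
$$\frac{x_L}{x_0}=\frac{g}{\delta+\sqrt{\delta^2+g^2}},\qquad x^\circ=\beta(z_+-\beta J^\circ)^{-1}(x_0y_1+x_Ly_{L-1}).$$
Hence $\frac13\min\{1,g/\delta\}\le x_L/x_0\le1$. Using the Neumann series again, $\beta x_0/z_+\le\|x^\circ\|\le x_0$. In particular $x_0^2\ge1/3$. The definition of a mirror gives $v_1^\T Rv_1=x_0^2-x_L^2\in[0,1]$, so
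$$\sin^2\angle(v_1,Rv_1)\ge1-v_1^\T Rv_1=\|x^\circ\|^2+2x_L^2.$$
Together with $g\ge\beta^L/(5\sigma)^{L-1}$, this proves (i).

(ii) Now let $z_\pm:=\|A_\pm\|$. This is the largest eigenvalue of $A_\pm$, and it lies in $[3\sigma,5\sigma]$. It solves $m_\pm(z_\pm)=1/(4\sigma)$, where $m_\pm(z):=b_\pm^\T(z-\beta J)^{-1}b_\pm$. On this interval $|m_-'|\le\sigma^{-2}$. Therefore
$$\frac{|z_+-z_-|}{\sigma^2}\ge m_-(z_-)-m_-(z_+)=m_+(z_+)-m_-(z_+)=2y_0^\T(z_+-\beta J)^{-1}y_L.$$
The last expression is at least $2\beta^L/(5\sigma)^{L+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $A$ be as in Lemma \ref{lem:path}(i), and let $2\eps$ be the lower bound given there. Let $U$ be a Haar orthogonal matrix, independent of the copies $E_1,\dots,E_N$ of $E$. Give the estimator the data $U(A+E_i)U^\T$. For each fixed $U$ this is an instance of the required kind. Its signal $UAU^\T$ has rank at most $L+1$ and first singular vector $Uv_1$, and its noise matrices $UE_iU^\T$ are iid, symmetric and $\nu$-admissible.

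Condition on values of $E_1,\dots,E_N$ for which Proposition \ref{prop:noise} provides a mirror $R$. This mirror also commutes with $y_0y_0^\T$ and $y_Ly_L^\T$, and hence with every $A+E_i$. Replacing $U$ by $UR$ preserves both Haar measure and the data, but changes the target from $Uv_1$ to $URv_1$. The sine of the angle is a metric on lines, so $\hat v$ is at distance at least $\eps$ from one of these two targets. The conditional probability of an error of at least $\eps$ is thus at least $1/2$, and the unconditional probability is at least $1/4$. By Fubini's theorem the same bound holds for some fixed $U$. Since $\beta\ge c\nu$, the first assertion follows.

For the second, use the data $U(A_\pm+E_i)U^\T$ with an independent uniform sign. Since $R(A_++E_i)R=A_-+E_i$, the conditional law of the data does not depend on the sign. Lemma \ref{lem:path}(ii) and the same averaging finish the proof.
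\end{proof}

The remaining terms of Theorem \ref{thm:main} come from Gaussian noise. The argument is standard, and we include it to account for the rank and the norm constraint.

\begin{lemma}\label{lem:gauss}
If $r\ge2$, $\sqrt r\le\nu\le\sigma$ and $0<\delta\le\sigma$, then
$$\mathcal V_N(r,\nu,\sigma,\delta)\ge c\min\Big\{1,\frac{\sqrt r}\delta+\frac\nu\sigma\Big\},\qquad\mathcal S_N(r,\nu,\sigma)\ge c\sqrt r.$$
\end{lemma}

\begin{proof}
Let $2\le n\le\nu^2$, let $G$ be an $n\times n$ matrix with iid standard Gaussian entries, and put $\kappa:=1/(20N)$. The matrix $\kappa G\,\mathbf 1\{\kappa\|G\|\le\nu\}$ is $\nu$-admissible. Since $\E\|G\|\le2\sqrt n$, the probability that the truncation affects one of $N$ copies is at most $0.1$. It is therefore enough to show that, under the noise $\kappa G$, every estimator makes an error of the stated size with probability at least $0.4$ for some signal in the class.

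For the vector, consider $A_v:=(\sigma-\Delta)I_n+\Delta vv^\T$ with $v$ a unit vector and
$$(n,\Delta)=(r,\delta)\qquad\text{or}\qquad(n,\Delta)=(\lfloor\nu^2\rfloor,\sigma).$$
Both families lie in the class. Fix a unit vector $v^{(0)}$. Choose $1/2$-separated unit vectors $w_1,\dots,w_k$ orthogonal to it, with $k\ge2$ and $\log k\ge cn$. For $\eps\le1/2$, put $v^{(j)}:=\sqrt{1-\eps^2}\,v^{(0)}+\eps w_j$. The sines of the angles between $v^{(0)},\dots,v^{(k)}$ are at least $\eps/4$. The Kullback--Leibler divergence of the data under $v^{(j)}$ from the data under $v^{(0)}$ is $N\Delta^2\eps^2/\kappa^2$. This is at most $0.01\log k$ if $\eps=c\min\{1,\sqrt n/\Delta\}$ with $c$ small. Under these conditions, \cite[Theorem 2.5]{T} states that any estimator errs by at least half the separation, for one of the hypotheses, with probability at least
$$\frac{\sqrt k}{1+\sqrt k}\Big(0.98-\sqrt{0.02/\log k}\Big)>0.4.$$

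For the singular value, compare $\sigma I_r$ with $\sigma I_r+b\sqrt r\,gg^\T$, where $g$ is uniform on $\{\pm r^{-1/2}\}^r$. Let $g'$ be an independent copy of $g$. The $\chi^2$-divergence of the mixture from the first law satisfies
$$1+\chi^2=\E\exp\big(Nb^2r\langle g,g'\rangle^2/\kappa^2\big)\le(1-2Nb^2/\kappa^2)^{-1/2},$$
by \eqref{eq:rad}. For a small constant $b>0$ the total variation distance is at most $0.2$. The two values of $\sigma_1$ differ by $b\sqrt r$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:upper} with $(C_1,c_1,\gamma)=(2,\frac12,2)$. If $t$ is a large constant depending on $N$, then \eqref{eq:prob} is at least $0.9$ for every $r$. The right-hand sides of \eqref{eq:upval} and \eqref{eq:upvec} do not increase with $\sigma_1$ or $\delta_1$, so we obtain the upper bounds. Since $r\ge L+1$, the lower bounds follow from Theorem \ref{thm:lower} and Lemma \ref{lem:gauss}.
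\end{proof}

\section{An application: Choosing the number of observations}\label{sec:app}

Suppose that an experiment is to be repeated until dependence in the noise no longer affects the order of the error. One may want a guarantee for all signal strengths, or for a given one. The next two corollaries treat these cases.

\begin{corollary}\label{cor:rank}
Fix $N\ge1$ and $r\ge2$. The relation
$$\mathcal V_N(r,\nu,\sigma,\delta)\asymp\min\Big\{1,\ \frac{\sqrt r}\delta+\frac\nu\sigma\Big\}$$
holds uniformly over $\sqrt r\le\nu\le\sigma$ and $0<\delta\le\sigma$ if $N>\log_2r+2$. It fails if $N<\log_2r$.
\end{corollary}

\begin{proof}
Let $r<2^{N-2}$. The lower bound is Lemma \ref{lem:gauss}. The upper bound is trivial unless $\sigma\ge C\nu$. In that case at most $r-1\le2^{N-2}-2$ singular values lie in $(0,6\nu]$, and Theorem \ref{thm:exact} applies.

Let $r>2^N$. Take $\sigma=\nu^{1+1/L}$ and $\delta=\nu^{1/L}$, and let $\nu\to\infty$. The right-hand side tends to zero. On the other hand $\nu^L/(\sigma^{L-1}\delta)=1$, so $\mathcal V_N\ge c$ by Theorem \ref{thm:main}.
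\end{proof}

This answers Question \ref{q2} up to an additive constant. When the signal exceeds the noise by a fixed power, fewer observations may suffice, and Theorem \ref{thm:main} gives an exact criterion.

\begin{corollary}
Fix $N\ge1$, $r>2^N$ and $\alpha>0$. As $\nu\to\infty$, the error $\mathcal S_N(r,\nu,\nu^{1+\alpha})$ remains bounded if and only if
$$N\ge\log_2\Big(1+\frac1\alpha\Big).$$
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\mathcal S_N(r,\nu,\nu^{1+\alpha})\asymp\sqrt r+\nu^{1-\alpha(2^N-1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCLL} Z. Bao, K. M. Cheong, J. Lee, Y. Li, \emph{Signal detection from spiked noise via asymmetrization}, arXiv:2504.19450.

\bibitem{CCF} Y. Chen, C. Cheng, J. Fan, \emph{Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices}, Ann. Statist. 49 (2021); arXiv:1811.12804.

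\bibitem{CWC} C. Cheng, Y. Wei, Y. Chen, \emph{Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise}, IEEE Trans. Inform. Theory 67 (2021); arXiv:2001.04620.

\bibitem{DK} C. Davis, W. M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal. 7 (1970), 1--46.

\bibitem{HP} M. Hardt, E. Price, \emph{The noisy power method: A meta algorithm with applications}, Advances in Neural Information Processing Systems 27 (2014).

\bibitem{KV} W. Kong, G. Valiant, \emph{Spectrum estimation from samples}, Ann. Statist. 45 (2017), 2218--2247.

\bibitem{LWW} F. Liu, K. Wang, W. Wang, \emph{Geometric bias in eigenspace perturbation under random heterogeneous noise}, arXiv:2606.11263.

\bibitem{NO} J. Ne\v{s}et\v{r}il, P. Ossona de Mendez, \emph{Tree-depth, subgraph coloring and homomorphism bounds}, European J. Combin. 27 (2006), 1022--1041.

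\bibitem{OVW} S. O'Rourke, V. Vu, K. Wang, \emph{Random perturbation of low rank matrices: Improving classical bounds}, Linear Algebra Appl. 540 (2018), 26--59; arXiv:1311.2657.

\bibitem{OVW2} S. O'Rourke, V. Vu, K. Wang, \emph{Matrices with Gaussian noise: Optimal estimates for singular subspace perturbation}, arXiv:1803.00679.

\bibitem{T} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, New York, 2009.

\bibitem{VMD} J. Vidal, R. Mosseri, B. Dou\c{c}ot, \emph{Aharonov--Bohm cages in two-dimensional structures}, Phys. Rev. Lett. 81 (1998), 5888--5891.

\bibitem{V} V. Vu, \emph{Singular vectors under random perturbation}, Random Structures Algorithms 39 (2011), 526--538.

\bibitem{KW} K. Wang, \emph{Analysis of singular subspaces under random perturbations}, arXiv:2403.09170.

\bibitem{W} P.-\AA. Wedin, \emph{Perturbation bounds in connection with singular value decomposition}, BIT 12 (1972), 99--111.

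\bibitem{Z} A. I. Zimin, \emph{Blocking sets of terms}, Math. USSR-Sb. 47 (1984), 353--364.

\end{thebibliography}

\end{document}
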